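# A sharp Sauer lemma for functions with long runs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratsaby bounded the number of functions with long runs in a Boolean class in terms of the VC-dimension of its difference class. We determine the maximum exactly, for all values of the parameters. We then show that the same formula gives the exact maximum under the ordinary VC-dimension of the class, and that one class is extremal for both problems. These results follow from a sharp inequality that holds for every hereditary constraint on the points where a function changes value, over every finite alphabet. We also locate the threshold at which the constraint takes effect, and show that for runs of linear length the earlier bound is too large by a factor exponential in the dimension.

**Keywords:** Boolean functions, VC-dimension, DS-dimension, runs, polynomial method

## 1 Introduction

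Write $[n]=\{1,\dots,n\}$. A class $\mathcal H$ of functions $h:[n]\to\{0,1\}$ *shatters* $I\subseteq[n]$ if its restriction $\mathcal H_{|I}$ is all of $\{0,1\}^I$. The largest size of such a set is $\mathrm{VC}(\mathcal H)$. The basic result on this quantity is due to [16, 17, 19].

**Lemma 1 (Sauer's Lemma)** *The largest cardinality of a class on $[n]$ of VC-dimension $d$ is $\mathbb S(n,d)=\sum_{i=0}^d\binom ni$.*

The lemma has proofs by linear algebra; see Frankl and Pach [5], Smolensky [18], and Moran and Rashtchian [11]. Hanneke, Meng, Moran and Shaeiri [7] recently used this method to obtain a sharp version over larger alphabets.

We consider functions that are locally constant at many points. The *width* $\omega_h(x,y)$ is the largest integer $a\ge0$ such that $\{x-a,\dots,x+a\}\subseteq[n]$ and $h=y$ on this interval. It is $-1$ if $h(x)\ne y$. A *sample* of size $\ell$ consists of pairs $(x_i,y_i)$ with $x_1,\dots,x_\ell$ distinct. Following Ratsaby [13], put
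$$\mathcal H_N(\ell)=\{h\in\mathcal H:\ \text{some sample of size }\ell\text{ has }\omega_h(x_i,y_i)>N\text{ for all }i\}.$$
Allowing repeated points would just give the case $\ell=1$. Throughout the paper,
$$k=2(N+1).$$
If the maximal constant runs of $h\in\mathcal H$ have lengths $r_1,\dots,r_m$, then
$$h\in\mathcal H_N(\ell)\iff \sum_{i=1}^m(r_i-k)_+\ge\ell,\tag{1}$$
where $(t)_+=\max\{t,0\}$.

The closest earlier result is Theorem 1 of [13]. It assumes that the class of differences of $\mathcal H$ has VC-dimension $d$, reduces the problem by shifting to a count of binary sequences, and estimates that count by the Stein–Chen method. Related constraints, such as large width on a sample fixed in advance, are treated in [12, 14, 15].

We find the exact maximum of $|\mathcal H_N(\ell)|$, both under that assumption and under the assumption $\mathrm{VC}(\mathcal H)=d$. The reduction in [13] does not apply to the second problem, because shifting $\mathcal H$ itself can destroy a run of ones. We instead combine the polynomial relations that come from bounded dimension with relations that come from the runs. Section 2 states the results, and Sections 3 and 4 prove them.

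## 2 Main Results

Set $h(0)=0$, and define the *difference function* and the *change set* of $h$ by
$$\partial h(x)=h(x)-h(x-1)\bmod 2,\qquad C(h)=\{x\in[n]:h(x)\ne h(x-1)\}.$$
Let $\partial\mathcal H=\{\partial h:h\in\mathcal H\}$ and $\mathrm{VC}_\Delta(\mathcal H)=\mathrm{VC}(\partial\mathcal H)$. The functions $1-\partial h$ are used in [13], and they give the same dimension.

We take $\binom ab=0$ unless $0\le b\le a$. For $m\ge1$ let
$$c_m=\sum_{j=1}^m\sum_{a=0}^{j-1}(-1)^{j-1-a}\binom mj\binom{j-1}a\binom{\ell-1}a\binom{n-jk-\ell}{m-1-a}.\tag{2}$$
When $2k+\ell>n$, this is simply $m\binom{n-k-\ell}{m-1}$.

**Theorem 1** *Let $1\le d,\ell\le n$ and $N\ge0$. Then*
$$\max_{\mathrm{VC}_\Delta(\mathcal H)=d}|\mathcal H_N(\ell)|\;=\;\max_{\mathrm{VC}(\mathcal H)=d}|\mathcal H_N(\ell)|\;=\;E_d^{(\ell,N)}(n),$$
*where*
$$E_d^{(\ell,N)}(n)=c_{d+1}+2\sum_{m=1}^dc_m.$$
*The class $\{h:|C(h)|\le d\}$ attains both maxima, for all $N$ and $\ell$ simultaneously.*

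Neither dimension is bounded above by the other. For $n\ge4d$, the functions with at most $d$ ones have $\mathrm{VC}=d$ and $\mathrm{VC}_\Delta\ge2d$. Indeed, placing at most one 1 in $\{4j-3,4j-2,4j-1\}$ produces any prescribed differences at $4j-2$ and $4j-1$. In the other direction, split $[t2^t]$ into $t$ consecutive blocks of length $2^t$. Take $2^t$ functions, and allow the $i$-th to change only at the $i$-th point of each block. They can be chosen to shatter the $t$ right endpoints of the blocks, while their change sets are disjoint, so that $\mathrm{VC}_\Delta\le1$.

Theorem 1 is a case of a more general result. Let $Y=\{0,\dots,q-1\}$ and $1\le s<q$. A nonempty set $Q\subseteq Y^I$ is an *$(s+1)$-pseudo-cube* if every axis-parallel line that meets $Q$ contains at least $s+1$ of its points. For $\mathcal H\subseteq Y^n$, let $\mathrm{DS}_s(\mathcal H)$ be the largest $|I|$ for which $\mathcal H_{|I}$ contains such a set. This dimension was introduced in [4] for $s=1$ and in [3] in general. For $q=2$ and $s=1$ it is the VC-dimension.

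Define $C(h)$ as before, and take $\partial h$ modulo $q$. An *ideal* is a nonempty family $\mathcal I$ of subsets of $[n]$ closed under taking subsets. Put
$$\mathcal H_{\mathcal I}=\{h\in\mathcal H:C(h)\in\mathcal I\},\qquad w(a)=\sum_{i=0}^{\min\{a,d\}}\binom ai(q-s)^i(s-1)^{a-i},$$
with $0^0=1$.

**Theorem 2** *Let $1\le d\le n$ and $1\le s<q$. For every ideal $\mathcal I$,*
$$\max_{\mathrm{DS}_s(\mathcal H)=d}|\mathcal H_{\mathcal I}|\;=\;\max_{\mathrm{DS}_s(\partial\mathcal H)=d}|\mathcal H_{\mathcal I}|\;=\;\sum_{A\in\mathcal I}w(|A|).$$
*The two maxima are attained by classes $\mathcal B$ and $\mathcal B'$, respectively, that do not depend on $\mathcal I$. Moreover, if $\mathrm{DS}_s(\mathcal H)\le d$, there is an injection $\phi:\mathcal H\to\mathcal B$ with $C(\phi(h))\subseteq C(h)$ for every $h$. If $\mathrm{DS}_s(\partial\mathcal H)\le d$, there is such an injection into $\mathcal B'$.*

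When $\mathcal I$ contains all sets, the sum equals $\sum_{i\le d}\binom ni(q-s)^is^{n-i}$, which is the bound of [7]. Other ideals give exact bounds for other notions of smoothness, such as prescribed lower bounds on the lengths of several disjoint constant intervals.

The next result describes the size of the maximum in Theorem 1. It is zero if $k+\ell>n$.

**Theorem 3** *Let $1\le d\le n/2$, $\ell\ge1$ and $k+\ell\le n$. Put*
$$p=\frac dn,\qquad\lambda=(d+1)(1-p)^k,\qquad\mu=(n-k)(1-p)^k,\qquad\rho=\frac{E_d^{(\ell,N)}(n)}{\mathbb S(n,d)}.$$

*(a) We have $\rho\le2\min\{\lambda,\mu/\ell\}$. If $p\ell\ge\lambda$, then also*
$$\rho\le2\exp\Big(-\big(\sqrt{p\ell}-\sqrt\lambda\big)^2\Big).$$

*(b) If $\ell\le\mu$, then $\rho\ge1-2\exp\big(-p(\mu-\ell)^2/(4\mu)\big)$.*

*(c) Suppose that $d\to\infty$, $d=o(n)$, $k/n\to\alpha>0$ and $\ell/n\to\beta\ge0$, with $\alpha+\beta<1$. Then*
$$E_d^{(\ell,N)}(n)=(1+o(1))(d+1)\binom{n-k-\ell}d.$$

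The threshold is governed by $\xi=(1-p)^k\min\{d,n/\ell\}$. By (a), $\rho\le4\xi$, so $\rho\to0$ when $\xi\to0$. If $\xi\to\infty$, then $d\to\infty$ and eventually $k/n\le(\ln d)/d$. Hence $p\mu\to\infty$ and $\mu/\ell\to\infty$, and (b) gives $\rho\to1$.

For comparison, the bound of [13] has the form $\mathfrak b_d^{(\ell,N)}(n)=\sum_{i\le d}\binom ni\eta(n,k,\ell,n-i)$. The Stein–Chen error in its term $i=d$ alone gives
$$\mathfrak b_d^{(\ell,N)}(n)\ge\binom nd(n-k+1)(1-p)^{k-1}.\tag{3}$$
In the setting of (c), therefore,
$$\frac{\mathfrak b_d^{(\ell,N)}(n)}{E_d^{(\ell,N)}(n)}\ge\left(\frac{e^{-\alpha}}{1-\alpha-\beta}\right)^{(1+o(1))d},$$
and the base is greater than 1. For fixed $N$ and fixed $p<1/2$, (3) eventually exceeds $\mathbb S(n,d)$, so the earlier bound gives no improvement on Lemma 1. In that range, with $\ell\sim\beta n$, Theorem 3 shows that $\rho$ is exponentially small in $n$ if $\beta>(1-p)^k$, and exponentially close to 1 if $\beta<(1-p)^k$.

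## 3 Proof of Theorems 1 and 2

We first prove the upper bound, then construct the extremal classes, and finally count their members.

### 3.1 Relations from the dimension

Regard $Y$ as a set of real numbers. A *monomial* on $Y^I$ will mean a function $X^b=\prod_{x\in I}X_x^{b_x}$ with $0\le b_x<q$. By interpolation, the monomials span all real functions on $Y^I$. The following lemma is a case of the spanning statement proved in [7]. We include a short proof by duality.

**Lemma 2** *If $Q\subseteq Y^I$ contains no $(s+1)$-pseudo-cube, then the monomials having $b_x<s$ for at least one $x\in I$ span $\mathbb R^Q$.*

*Proof:* Let $\nu:Q\to\mathbb R$ be orthogonal to all these monomials. Let $L$ be a line in direction $x$. Its indicator is a combination of monomials in the other variables, so
$$\sum_{v\in L\cap Q}\nu(v)v_x^j=0\qquad(0\le j<s).$$
By the Vandermonde determinant, the support of $\nu$ meets $L$ in no points or in at least $s+1$ points. A nonempty support would thus be an $(s+1)$-pseudo-cube. Hence $\nu=0$. □

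### 3.2 Relations from the runs

A change of $h$ is an error of the rule that predicts $h(x)$ by $h(x-1)$. Allowing an arbitrary rule lets us treat both dimensions together. Fix maps $\pi_x:Y^{x-1}\to Y$ for $x\in[n]$, where $\pi_1$ is a constant, and let
$$\mathrm{Err}(g)=\{x\in[n]:g(x)\ne\pi_x(g(1),\dots,g(x-1))\}.$$

**Lemma 3** *Let $\mathcal I$ be an ideal. If $\mathcal G\subseteq Y^n$ satisfies $\mathrm{DS}_s(\mathcal G)\le d$ and $\mathrm{Err}(g)\in\mathcal I$ for all $g\in\mathcal G$, then*
$$|\mathcal G|\le\sum_{A\in\mathcal I}w(|A|).$$

The proof reduces monomials in a suitable order. For $q=2$ this is the lexicographic order, whose connection with shattering was developed by Anstee, Rónyai and Sali [1]. For larger $q$ we order the monomials by the types of their exponents, so that both kinds of relation decrease the order.

*Proof:* Define the *type* of an exponent by
$$\tau(0)=0,\qquad\tau(j)=1\ \ (1\le j<s),\qquad\tau(j)=2\ \ (s\le j<q).$$
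The *weight* of $X^b$ is $\sum_x3^x\tau(b_x)$. Call $X^b$ *admissible* if its support $\{x:b_x>0\}$ belongs to $\mathcal I$ and at most $d$ of its exponents have type 2. There are exactly $w(|A|)$ admissible monomials with a given support $A\in\mathcal I$. It is therefore enough to show that the admissible monomials span $\mathbb R^{\mathcal G}$.

By induction on the weight, it suffices to express each inadmissible $X^b$, as a function on $\mathcal G$, as a combination of monomials of smaller weight.

Suppose first that $b_x\ge s$ on a set $I$ of size $d+1$. The restriction $\mathcal G_{|I}$ contains no $(s+1)$-pseudo-cube. Use Lemma 2 to rewrite the factor $\prod_{x\in I}X_x^{b_x}$, and leave the other factors unchanged. In each resulting monomial no type has increased, and at least one has decreased. So the weight is smaller.

Suppose next that the support $A$ of $X^b$ is not in $\mathcal I$. Then $A\not\subseteq\mathrm{Err}(g)$ for every $g\in\mathcal G$. Consequently
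$$\prod_{x\in A}\Big(X_x^{b_x}-\pi_x(X_1,\dots,X_{x-1})^{b_x}\Big)=0\quad\text{on }\mathcal G.$$
Expand this product. One term is $X^b$. In any other term, let $x$ be the largest index at which the second summand was chosen. That term has the form
$$f(X_1,\dots,X_{x-1})\prod_{y>x}X_y^{b_y}$$
for some real function $f$ on $Y^{x-1}$. Expand $f$ in monomials. In each resulting monomial the exponents above $x$ are unchanged, and the exponent at $x$ has dropped from a positive value to zero. The weight has therefore decreased by at least $3^x-2\sum_{y<x}3^y>0$. □

### 3.3 The extremal classes

Call the labels $0,s,s+1,\dots,q-1$ *marked*. For a word $v_1\cdots v_t$ over $Y$, set $v_0=0$. Say that position $x\ge1$ is a *switch* if $v_x$ is marked and differs from the last marked letter among $v_0,\dots,v_{x-1}$.

Given the earlier letters, exactly $s$ values of $v_x$ do not create a switch. They are the $s-1$ unmarked labels and the last marked letter. The value $v_{x-1}$ is always one of them. Define
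$$\mathcal B=\{h\in Y^n:h\text{ has at most }d\text{ switches}\},$$
$$\mathcal B'=\{h\in Y^n:\partial h(x)\ge s\text{ for at most }d\text{ points }x\}.$$
For $s=1$, both classes equal $\{h:|C(h)|\le d\}$.

**Lemma 4** *We have $\mathrm{DS}_s(\mathcal B)=\mathrm{DS}_s(\partial\mathcal B')=d$. For every $A\subseteq[n]$, each of $\mathcal B$ and $\mathcal B'$ has exactly $w(|A|)$ members with change set $A$.*

*Proof:* Construct $h$ with $C(h)=A$ from left to right. At $x\notin A$ the value is forced, and it is not a switch. At $x\in A$ there are $q-s$ choices that create a switch and $s-1$ that do not. This gives the count for $\mathcal B$. The count for $\mathcal B'$ holds because $\partial$ is a bijection of $Y^n$ and $C(h)$ is the support of $\partial h$.

Both $\mathcal B$ and $\partial\mathcal B'$ restrict to all of $Y^d$ on $[d]$. To see this, extend a word by repeating its last letter in the first case, and by zeros in the second. So both dimensions are at least $d$.

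Suppose that $\mathcal B_{|I}$ contains an $(s+1)$-pseudo-cube $Q$, where $I=\{x_1<\dots<x_{d+1}\}$. Regard the members of $Q$ as words of length $d+1$, and start with any one of them. For $i=1,\dots,d+1$ in turn, move within $Q$ along coordinate $i$ so that position $i$ is a switch. This is possible because at least $s+1$ values are available, and it does not affect earlier positions.

Let $h\in\mathcal B$ extend the resulting word, and put $x_0=0$. All the values $h(x_i)$ are marked, and $h(x_i)\ne h(x_{i-1})$ for $i\ge1$. Hence $h$ has a switch in each of the $d+1$ intervals $(x_{i-1},x_i]$, a contradiction.

The same procedure, applied to an $(s+1)$-pseudo-cube in $(\partial\mathcal B')_{|I}$, produces a word whose $d+1$ letters are all at least $s$. This contradicts the definition of $\mathcal B'$. □

### 3.4 Fixing the number of runs

The next count is an analogue on the line of the vacancy distribution in the discrete circle-covering problem, studied by Holst [8] and by Barlevy and Nagaraja [2].

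**Lemma 5** *The number of sequences of positive integers $(r_1,\dots,r_m)$ with $\sum_ir_i=n$ and $\sum_i(r_i-k)_+\ge\ell$ is $c_m$.*

*Proof:* The generating function of one part is
$$F(z,u)=\sum_{r\ge1}z^ru^{(r-k)_+}=\frac z{1-z}\left(1+\frac{z^k(u-1)}{1-uz}\right).$$
Since $(u^t-1)/(u-1)=1+u+\dots+u^{t-1}$, the required number is the coefficient of $z^nu^{\ell-1}$ in
$$\frac{F(z,u)^m-F(z,1)^m}{u-1}=\left(\frac z{1-z}\right)^m\sum_{j=1}^m\binom mjz^{jk}\frac{(u-1)^{j-1}}{(1-uz)^j}.\tag{4}$$
Writing $u-1=u(1-z)-(1-uz)$ gives
$$\frac{(u-1)^{j-1}}{(1-uz)^j}=\sum_{a=0}^{j-1}(-1)^{j-1-a}\binom{j-1}a\frac{u^a(1-z)^a}{(1-uz)^{a+1}}.$$
The coefficient of $u^{\ell-1}$ in $u^a(1-uz)^{-a-1}$ is $\binom{\ell-1}az^{\ell-1-a}$. Hence the coefficient of $u^{\ell-1}$ in (4) is
$$\sum_{j=1}^m\sum_{a=0}^{j-1}(-1)^{j-1-a}\binom mj\binom{j-1}a\binom{\ell-1}az^{jk+\ell-1}\left(\frac z{1-z}\right)^{m-a}.$$
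Here $m-a\ge1$, and extracting the coefficient of $z^n$ gives (2). □

### 3.5 Combining

*Proof of Theorem 2.* If $\mathrm{DS}_s(\mathcal H)\le d$, apply Lemma 3 to $\mathcal G=\mathcal H_{\mathcal I}$, with $\pi_1=0$ and with $\pi_x$ returning the preceding value for $x>1$. Then $\mathrm{Err}(h)=C(h)$. If $\mathrm{DS}_s(\partial\mathcal H)\le d$, apply it to $\mathcal G=\partial(\mathcal H_{\mathcal I})$ with every $\pi_x=0$. Then $\mathrm{Err}(\partial h)=C(h)$. In both cases $|\mathcal H_{\mathcal I}|\le\sum_{A\in\mathcal I}w(|A|)$. By Lemma 4, $\mathcal B$ and $\mathcal B'$ attain equality.

To obtain the injection, suppose $\mathrm{DS}_s(\mathcal H)\le d$, and join $h\in\mathcal H$ to $g\in\mathcal B$ when $C(g)\subseteq C(h)$. Given a nonempty $\mathcal K\subseteq\mathcal H$, let $\mathcal I$ be the ideal generated by its change sets. The neighbourhood of $\mathcal K$ is $\mathcal B_{\mathcal I}$, and
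$$|\mathcal K|\le|\mathcal H_{\mathcal I}|\le|\mathcal B_{\mathcal I}|.$$
Hall's marriage theorem [6] now gives $\phi$. The argument for $\mathcal B'$ is identical. □

*Proof of Theorem 1.* For $A\subseteq[n]$ let
$$W(A)=\big|\{1\le x\le n-k:\ A\cap\{x+1,\dots,x+k\}=\emptyset\}\big|,$$
and let $\mathcal J=\{A:W(A)\ge\ell\}$. The number $W(C(h))$ counts the constant intervals of $k+1$ points, so it equals the sum in (1). Thus $\mathcal H_N(\ell)=\mathcal H_{\mathcal J}$.

If $k+\ell>n$, then $\mathcal J$ is empty and every $c_m$ is zero. Otherwise $\mathcal J$ is an ideal. For $q=2$ and $s=1$, we have $w(a)=1$ when $a\le d$ and $w(a)=0$ when $a>d$. By Theorem 2, both maxima equal
$$|\{A\in\mathcal J:|A|\le d\}|,\tag{5}$$
and both are attained by $\{h:|C(h)|\le d\}$.

A sequence of $m$ run lengths determines $A\setminus\{1\}$, and $W(A)$ does not depend on whether $1\in A$. Each sequence counted in Lemma 5 therefore corresponds to two members of $\mathcal J$, of sizes $m-1$ and $m$. So (5) equals $\sum_{m=1}^{d+1}c_m+\sum_{m=1}^dc_m$. □

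For general $q$ and $s$, the same count gives the exact maximum of $|\mathcal H_N(\ell)|$ under either hypothesis of Theorem 2. It is $\sum_{m=1}^nc_m\big(w(m-1)+w(m)\big)$.

## 4 Proof of Theorem 3

Let $A$ contain each point of $[n]$ independently with probability $p=d/n$, and write $W=W(A)$. Then $\mathbb EW=\mu$.

### 4.1 Passing to independent changes

**Lemma 6** *We have $\rho\le2\,\mathbb P(W\ge\ell)$ and $1-\rho\le2\,\mathbb P(W<\ell)$.*

*Proof:* Let $f(i)$ be the fraction of the $i$-subsets of $[n]$ that lie in $\mathcal J$. Since $\mathcal J$ is an ideal, $f$ is nonincreasing. Put $Z=|A|$ and $t=(1-p)/p\ge1$. A binomial variable with an integer mean has that mean as a median [10], so $\mathbb P(Z\le d)\ge1/2$ and $\mathbb P(Z\ge d)\ge1/2$.

A nonincreasing function and a nondecreasing function of one random variable have nonpositive covariance. By (5), therefore,
$$\rho=\frac{\mathbb E[f(Z)t^Z\mid Z\le d]}{\mathbb E[t^Z\mid Z\le d]}\le\mathbb E[f(Z)\mid Z\le d]\le2\,\mathbb P(W\ge\ell).$$
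Also $\rho\ge f(d)$, which gives
$$1-\rho\le\mathbb E[1-f(Z)\mid Z\ge d]\le2\,\mathbb P(W<\ell).\qquad\square$$

### 4.2 Tail probabilities

As in [13], we group overlapping constant intervals into clumps. The generating function of $W$ turns out to be bounded by that of a compound Poisson variable, so no approximation error arises.

**Lemma 7** *For $1\le u<1/(1-p)$,*
$$\mathbb Eu^W\le\exp\left(\frac{\lambda(u-1)}{1-u(1-p)}\right).$$

*Proof:* For $j\ge1$ and $x+k+j-1\le n$, let $R_{x,j}$ be the event that a maximal run of length at least $k+j$ starts at $x$. Explicitly, $x\in A\cup\{1\}$ and $A$ misses $\{x+1,\dots,x+k+j-1\}$. Its probability is $p_x(1-p)^{k+j-1}$, where $p_1=1$ and $p_x=p$ for $x>1$. We have
$$u^W=\prod_{x=1}^n\Big(1+(u-1)\sum_ju^{j-1}\mathbf 1_{R_{x,j}}\Big).$$
Consider a collection of these events with distinct starting points. If two of the intervals $[x,x+k+j-1]$ intersect, the events cannot all occur. Otherwise they are independent. Expanding the product, all of whose coefficients are nonnegative, gives
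$$\mathbb Eu^W\le\prod_{x=1}^n\left(1+p_x(1-p)^k\frac{u-1}{1-u(1-p)}\right).$$
The lemma follows from $1+y\le e^y$ and $\sum_xp_x\le d+1$. □

*Proof of (a).* Markov's inequality gives $\mathbb P(W\ge\ell)\le\mu/\ell$, and a union bound gives $\mathbb P(W\ge1)\le\sum_x\mathbb P(R_{x,1})\le\lambda$. For $0\le\sigma<1$, Lemma 7 with $u=1/(1-p\sigma)$ yields
$$\mathbb P(W\ge\ell)\le u^{-\ell}\,\mathbb Eu^W\le\exp\left(\frac{\lambda\sigma}{1-\sigma}-p\ell\sigma\right).$$
When $p\ell\ge\lambda$, choose $\sigma=1-\sqrt{\lambda/(p\ell)}$. The exponent becomes $-(\sqrt{p\ell}-\sqrt\lambda)^2$. Now apply Lemma 6. □

*Proof of (b).* We use Janson's inequality [9]. Suppose that $W$ counts the sets from a fixed list that lie inside a random set whose elements are chosen independently, and let $\mu=\mathbb EW$. Let $\overline\Delta$ be the sum, over ordered intersecting pairs from the list (equal pairs included), of the probability that both lie inside it. Then
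$$\mathbb P(W\le\mu-t)\le\exp\big(-t^2/(2\overline\Delta)\big)\qquad(0\le t\le\mu).$$
Here the random set is $[n]\setminus A$ and the list consists of the intervals $\{x+1,\dots,x+k\}$. Thus
$$\overline\Delta\le\mu\Big(1+2\sum_{j\ge1}(1-p)^j\Big)\le\frac{2\mu}p.$$
Take $t=\mu-\ell$ and apply Lemma 6. □

### 4.3 Runs of linear length

*Proof of (c).* Put $M=n-k-\ell$ and $\theta=1-\alpha/2$. Take $n$ large enough that $k\ge\alpha n/2$ and $M>2d$. Consider (2) with $m=i+1$, where $0\le i\le d$. The term $j=1$ is $(i+1)\binom Mi$.

Every other nonzero term has $2\le j\le2/\alpha$ and $n-jk-\ell\le\theta M$. For such a term,
$$\binom{\ell-1}a\binom{n-jk-\ell}{i-a}\le n^a\theta^{i-a}\binom M{i-a}\le\theta^{i-a}\left(\frac{ni}{M-d}\right)^a\binom Mi.$$
The quantities $j$, $a$ and $n/(M-d)$ are bounded. Hence there is a constant $K=K(\alpha,\beta)$ such that, for large $n$ and all $i\le d$,
$$\left|c_{i+1}-(i+1)\binom Mi\right|\le K(i+1)^K\theta^i\binom Mi.$$
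Since $d\to\infty$, this gives $c_{d+1}\sim(d+1)\binom Md$. It also gives $c_{i+1}=O\big((i+1)\binom Mi\big)$ uniformly in $i\le d$. Finally, $\sum_{i<d}\binom Mi=O(d/n)\binom Md$. Therefore $\sum_{m\le d}c_m=o(c_{d+1})$, and (c) follows. □

## 5 Conclusion

Among Boolean classes of dimension $d$, the class of functions with at most $d$ changes has the largest number of members with long runs. This holds for every width and sample size, whether the dimension is measured on the functions or on their differences. It replaces the estimate of [13] by an exact formula. Every other class of that dimension can be mapped injectively into this class without breaking any constant interval, and an extremal class with the same property exists for every alphabet and list size.
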